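\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,xspace}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}

\newcommand{\atlr}{RB$\pm$ATL\xspace}
\newcommand{\atls}{RB$\pm$ATL$^*$\xspace}
\newcommand{\nat}{\mathbb{N}}
\newcommand{\integer}{\mathbb{Z}}
\newcommand{\co}[1]{\langle\!\langle #1\rangle\!\rangle}
\newcommand{\until}{\,\mathcal{U}\,}

\title{Model-Checking for Resource-Bounded ATL\\ with Stock-Dependent Production of Resources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Model-checking is known to be 2EXPTIME-complete for the resource logic \atlr, and decidable for its extension \atls. These results assume that an action changes each resource by a fixed amount. In this paper, an action may also apply a monotone map to the stocks of finitely bounded resources, as happens with interest or with the output of machines. We identify a class of maps, called \emph{sustaining}, whose net gain converges to its supremum as stocks become large. We show that model-checking \atls is decidable for computable sustaining maps with a computable rate of convergence. For polynomial maps with natural coefficients, this condition is exact. If all permitted maps are sustaining, both logics are 2EXPTIME-complete. Otherwise \atlr is Ackermann-complete and \atls is undecidable. For linear maps, the condition says that the matrix has non-zero permanent. We also show that \atls with the map $x\mapsto\lfloor\rho x\rfloor$, for rational $\rho\ge0$, is decidable exactly when $\rho\ge1$.
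\end{abstract}

\section{Introduction}

Alternating-Time Temporal Logic (ATL) \cite{AHK} describes what a coalition of agents can enforce against the other agents in a system. Its resource-bounded variants also ask whether the coalition can pay for its strategy. When resources can be produced as well as consumed, model-checking is undecidable for many such logics \cite{BF}. Alechina, Logan, Nguyen and Raimondi \cite{ALNR} proved that for \atlr it is decidable and EXPSPACE-hard. Alechina, Bulling, Demri and Logan \cite{ABDL} later showed that the problem is 2EXPTIME-complete, and that it is decidable for \atls, where a goal may be any linear-time formula. The underlying multi-dimensional energy games and energy parity games are 2EXPTIME-complete \cite{JLS,CJLS}.

In all of this work, the effect of an action on the resources is a constant vector. However, production often depends on what the agents already own. A deposit earns interest, and the output of a plant grows with the numbers of its machines and workers. In this paper, we allow an action to apply a monotone map, which we call a \emph{yield}, to the coalition's stock before its cost is paid. The resources on which yields act must have finite bounds. Structures without yields are those of \cite{ALNR}.

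Monotonicity alone does not preserve decidability of \atls: we shall see that even $x\mapsto\max(x-1,0)$ destroys it. This map is cheaper to apply to an empty stock than to a large one. We call a map \emph{sustaining} if, roughly, nothing of this kind happens, so that its best net gain is approached whenever the stocks are large. Our main result is that model-checking \atls is decidable for sustaining yields, provided that the yields and their rate of convergence are computable. For sustaining polynomial maps with natural coefficients, and for interest at rational rates, the problem is in 2EXPTIME. It is thus no harder than for \atlr with constant costs. Among polynomial maps with natural coefficients the result cannot be extended, since any single map that is not sustaining makes \atls undecidable.

Counter systems with monotone or affine updates have been studied mainly for one player \cite{FMP}. The closest results put coverability in EXPSPACE for affine nets whose matrices dominate the identity \cite{BFP} or are invertible \cite{SS}. Our results cover parity games on both classes. For energy objectives over other storage mechanisms, see \cite{SZ}.

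Our upper bound uses an induction on the number of small counters. This scheme is due to Rackoff \cite{Rac} and was adapted to games in \cite{BJK,JLS,CJLS}. We also use the bound of \cite{JLS} for games with constant weights. With yields there are three new difficulties: gains are unbounded, large counters influence small ones, and a large stock can move between counters in a way that depends on the other stocks. Our lower bounds use the repeated simulation familiar from lossy counter machines \cite{Mayr}.

The rest of the paper is organised as follows. Section~\ref{sec:syntax} defines the logic and sustaining yields. Section~\ref{sec:mc} gives the model-checking algorithm, and Section~\ref{sec:lower} gives the lower bounds and two dichotomies. Section~\ref{sec:feasible} treats a fixed number of resources. Section~\ref{sec:comparison} relates the results to the logic RAL and to affine nets.

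\section{Syntax and Semantics of \atls with Yields}
\label{sec:syntax}

Let $Agt$ be a finite ordered set of agents, $Res=\{1,\dots,r\}$ a non-empty set of resources, and $\Pi$ a finite set of propositions. State formulas $\phi$ and path formulas $\psi$ of \atls are given by
\[
\phi ::= p\mid\neg\phi\mid\phi\lor\phi\mid\co{A^b}\psi,
\qquad
\psi ::= \phi\mid\neg\psi\mid\psi\lor\psi\mid\bigcirc\psi\mid\psi\until\psi,
\]
where $p\in\Pi$, $A\subseteq Agt$ and $b\in(\nat\cup\{\infty\})^r$. We define $\land$, $\Diamond$ and $\Box$ as usual. In the fragment \atlr, each modality $\co{A^b}$ is followed by $\bigcirc\phi$, $\Box\phi$ or $\phi\until\phi'$ for state formulas $\phi,\phi'$.

Comparisons, minima and suprema of vectors are taken coordinatewise. A number used as a vector stands for the constant vector. A map $f$ is \emph{monotone} if $x\le x'$ implies $f(x)\le f(x')$.

\begin{definition}
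A resource-bounded concurrent game structure with yields (a \emph{structure}, for short) is a tuple $M=(Agt,Res,S,\Pi,\pi,Act,d,c,\delta,h)$ where:
\begin{itemize}
\item $S$ and $Act$ are finite sets of states and actions, and $\pi:\Pi\to\wp(S)$ is a valuation;
\item $d(s,a)\subseteq Act$ is the set of actions available to agent $a$ in state $s$, and always contains $idle$;
\item $c(s,a,\alpha)\in\integer^r$ is the cost of $\alpha\in d(s,a)$, with $c(s,a,idle)=0$; negative entries represent production;
\item $\delta(s,\sigma)\in S$ is the successor of $s$ when the agents perform the tuple $\sigma$ of available actions;
\item $h(s,a,\alpha)$, the \emph{yield} of $\alpha$, consists of a tuple of $m\ge0$ distinct resources and a monotone map $f:\nat^m\to\nat^m$.
\end{itemize}
\end{definition}

We regard a yield as a map on $\nat^r$: it applies $f$ to the listed resources and leaves the others unchanged. An action with the empty tuple is said to have no yield. We allow $b_i=\infty$ in a formula only if resource $i$ is listed in no yield. Transition tables are given explicitly, and numbers are written in binary.

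Suppose that the coalition $A=\{a_1<\dots<a_k\}$ holds the \emph{stock} $x$ in state $s$ and performs a tuple $\sigma$ of available actions. Its new stock is
\begin{equation}\label{eq:step}
\bigl(h(s,a_k,\sigma_{a_k})\circ\dots\circ h(s,a_1,\sigma_{a_1})\bigr)(x)-\sum_{a\in A}c(s,a,\sigma_a).
\end{equation}
We write $out(s,\sigma)$ for the set of successors of $s$ under the joint actions that extend $\sigma$.

A \emph{strategy} $F_A$ assigns to each non-empty finite sequence of states a tuple of actions available to $A$ in its last state. The set $out(s,F_A)$ consists of the computations $s_0s_1\dots$ with $s_0=s$ and $s_{t+1}\in out(s_t,F_A(s_0\dots s_t))$ for all $t$. Such a computation is \emph{$b$-consistent} if all the stocks obtained along it from $b$ by \eqref{eq:step} are non-negative. Boolean and temporal connectives have their standard meaning, and
\begin{itemize}
\item $M,s\models\co{A^b}\psi$ iff there is a strategy $F_A$ such that every computation in $out(s,F_A)$ is $b$-consistent and satisfies $\psi$.
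\end{itemize}
Without yields, this is the semantics of \cite{ALNR,ABDL}. (In \cite{ALNR} a strategy must respect the bound from every initial state. This can be arranged by idling on sequences that do not start in $s$.)

We now define the condition on yields. For $I\subseteq\{1,\dots,m\}$, let $\nat^I$ be the set of vectors in $\nat^m$ that vanish outside $I$. Given an injection $\theta:I\to\{1,\dots,m\}$ and $y\in\nat^I$, let $\theta y$ have the entry $y_i$ in position $\theta(i)$ for each $i\in I$, and $0$ elsewhere.

\begin{definition}\label{def:sust}
A monotone map $f:\nat^m\to\nat^m$ is \emph{sustaining} if, for every non-empty $I\subseteq\{1,\dots,m\}$ and every $z\in\nat^m$ that vanishes on $I$, there is an injection $\theta:I\to\{1,\dots,m\}$ such that each coordinate of
\[
g(y)=f(z+y)-\theta y\qquad(y\in\nat^I)
\]
tends to its supremum over $\nat^I$, finite or infinite, as $\min_{i\in I}y_i\to\infty$. A function $\mu$ is a \emph{modulus} of $f$ if the injections can be chosen so that, for all $T\ge1$,
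\[
\min(g(y),T)=\min(\sup g,T)\quad\text{whenever $z\le T$ and $y_i\ge\mu(T)$ for all $i\in I$.}
\]
\end{definition}

Intuitively, $I$ is the set of plentiful resources, $\theta$ records where their stocks go, and $g$ is what $f$ returns on top of these stocks. Every sustaining map has a modulus, because $g$ is integer-valued and only finitely many pairs $(I,z)$ matter for each $T$. A modulus remains one if we increase it, rename coordinates, or extend $f$ by the identity on further coordinates.

The following cases are immediate from the definition.
\begin{itemize}
\item A monotone $u:\nat\to\nat$ is sustaining iff its \emph{gain} $u(x)-x$ tends to its supremum. In particular, interest $x\mapsto\lfloor\rho x\rfloor$ at a rational rate $\rho\ge1$ with denominator $v$ is sustaining, with modulus $vT$.
\item Every map $x\mapsto x+e(x)$ with monotone $e:\nat^m\to\nat^m$ is sustaining. Indeed, if $\theta$ is the inclusion then $g$ is monotone. If $e$ is built from variables and natural constants by $+$, $\times$, $\min$ and $\max$, then $\min(e(x),T)$ depends only on $\min(x,T)$, so $\mu(T)=T$ is a modulus.
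\end{itemize}

A \emph{polynomial map} will always mean a map $f:\nat^m\to\nat^m$ whose coordinates $f_j$ are polynomials with natural coefficients, given as lists of monomials. For $D\subseteq\{1,\dots,m\}$, let $N_f(D)$ be the set of $j$ such that $f_j$ has a non-constant monomial with all its variables in $D$.

\begin{proposition}\label{prop:hall}
A polynomial map $f$ is sustaining iff $|N_f(D)|\ge|D|$ for all $D$. In that case $\mu(T)=T+1$ is a modulus.
\end{proposition}

\begin{proof}
Suppose $|N_f(D)|<|D|$, and take $I=D$ and $z=0$. Every injection $\theta$ takes a value $j\notin N_f(D)$. Since $f_j$ is constant on $\nat^D$, the coordinate $g_j$ tends to $-\infty$.

Conversely, assume the inequalities and fix $I$ and $z$. Join $i\in I$ to $j$ if $x_i$ occurs in a monomial of $f_j$ with all its variables in $I$. The neighbours of any $D\subseteq I$ include $N_f(D)$. By Hall's theorem, there is an injection $\theta$ that sends each $i\in I$ to a neighbour.

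Let $y_i\ge T+1\ge2$ for all $i\in I$. If $j$ is outside the image of $\theta$, the polynomial $f_j(z+y)$ in $y$ is either constant or has value at least $T+1$. If $j=\theta(i)$, it has a monomial containing $y_i$. It is then either $y_i$ plus a constant, or has value at least $y_i+T+1$. So each $g_j$ is either constant, or exceeds $T$ for all such $y$.
\end{proof}

For a linear map, the condition says that the matrix has non-zero permanent. A non-linear example is $(x_1,x_2)\mapsto(x_1+x_2,\,x_1x_2)$, for which no single permutation can serve as $\theta$ for all $I$.

To illustrate the logic, consider one agent with two resources, money and machines. The action $buy$ has cost $(3,-1)$. The action $operate$ has yield $(x_1,x_2)\mapsto(x_1+x_2,x_2)$ and cost $(2,0)$, so each machine earns one unit and the rent is two units. Let $work$ hold exactly after $operate$. With fewer than two machines, every operation loses money. Hence the minimal bounds $b$ for which $\co{\{1\}^b}\Box\Diamond work$ holds are $(6,0)$, $(3,1)$ and $(0,2)$.

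\section{Model Checking \atls with Yields}
\label{sec:mc}

Call a class of structures with sustaining yields \emph{polynomially presented} if there is a polynomial $P$ with the following property. For each yield $f$ in a structure of size $\ell$, the function $(T+2)^{P(\ell)}$ is a modulus, and $\min(f(x),K)$ can be computed in time $P(\ell+K)$ for $x\le K$. For example, we may allow all sustaining polynomial maps together with all rational interest rates $\rho\ge1$.

\begin{theorem}\label{thm:main}
The model-checking problem for \atls over structures with sustaining yields is decidable, when the input includes programs for the yields and for a common modulus. On every polynomially presented class, it is in 2EXPTIME.
\end{theorem}

The algorithm reduces each modality to a game, and then solves the game with a finite storage capacity.

\subsection{Resource games and the algorithm}

A \emph{resource game} is played on a finite directed multigraph without dead ends. Each vertex belongs to Player~1 or Player~2. Each edge $e$ has a priority in $\{0,\dots,p\}$, where $p\ge1$, and an update $f_e$. The update is either a sustaining map on $\nat^r$ or a \emph{translation} $x\mapsto x+w$ with \emph{weight} $w\in\integer^r$.

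A play starts at a vertex $v$ with a stock $x\in\nat^r$. The owner of the current vertex chooses an outgoing edge, whose update is applied to the stock. Player~1 wins if the stock always stays in $\nat^r$ and the highest priority seen infinitely often is even. A strategy chooses the next edge as a function of the edges played so far.

In the game \emph{with capacity $K$}, the initial stock is replaced by $\min(x,K)$ and each update $f_e$ by $\min(f_e,K)$. Updates are monotone. Hence a winning strategy of Player~1 remains winning if the initial stock or the capacity is increased, or if the capacity is removed.

\begin{theorem}\label{thm:cap}
Consider a resource game with at most $n$ edges, in which all weights are at least $-W$ and the other updates have modulus $\mu$, where $n,W\ge2$. There is a number $K$, computable from $n,W,r,p$ and $\mu$, such that for all $v$ and $x$, Player~1 wins from $(v,x)$ iff she wins from $(v,x)$ with capacity $K$. If $\mu(T)\le(T+2)^a$ with $a\ge1$, then
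\[
K\le(nW)^{\left(a\,(p+2)\,(r+1)^r\right)^{O(r)}}.
\]
\end{theorem}

Note that the bound does not depend on the positive weights or on how fast the yields grow.

For a formula $\co{A^b}\psi$ we build a game $G$ as follows. Treat the maximal state subformulas of $\psi$ as propositions. Take a deterministic parity automaton for $\psi$ with $2^{2^{O(|\psi|)}}$ states and $2^{O(|\psi|)}$ priorities \cite{VW,Pit}. A round starts at a vertex $(s,q)$, where $q$ is the state of the automaton after reading the computation up to and including $s$. Player~1 chooses a tuple $\sigma$ of actions for $A$. A chain of edges applies the yields in \eqref{eq:step} one by one and then subtracts the total cost. Player~2 then chooses a state in $out(s,\sigma)$. All edges of the round have the priority of $q$. If $b_i=\infty$, we replace $b_i$ and all costs in resource $i$ by $0$.

Let $v_s$ be the vertex for the one-state sequence $s$. Under a fixed strategy of Player~1, the sequence of states determines the edges played. Therefore $M,s\models\co{A^b}\psi$ iff Player~1 wins $G$ from $(v_s,b)$. This gives Algorithm~\ref{alg:label}.

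\begin{algorithm}[h]
\caption{Labelling $\phi_0$ in a structure with sustaining yields}
\label{alg:label}
\begin{algorithmic}
\For{each state subformula $\phi$ of $\phi_0$, innermost first}
\If{$\phi=\co{A^b}\psi$}
\State build the game $G$ and compute the capacity $K$ of Theorem~\ref{thm:cap}
\State solve $G$ with capacity $K$ as a finite parity game
\State label $s$ with $\phi$ iff Player~1 wins this game from $(v_s,\min(b,K))$
\Else
\State label states according to $\pi$ or to the Boolean connective
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Games with constant weights}

We use two published results. Their conventions on graphs can be met by subdividing edges.

\begin{fact}[\cite{CRR}; see also \cite{CJLS}]\label{fact:pos}
Suppose that all updates of a resource game are translations, and let $v$ be a vertex. Either Player~1 has a finite-memory strategy that wins from $(v,x)$ for some $x$, or Player~2 has a strategy that depends only on the current vertex and wins from $(v,x)$ for every $x$.
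\end{fact}

\begin{fact}[\cite{JLS}]\label{fact:cube}
Consider a game graph with at most $n$ edges and integer weights in $[-T,T]^k$, where $n,T\ge2$. Suppose that Player~1 has a strategy from $v$ under which the partial sums of the weights are bounded on every play. Then she has a strategy that keeps them in $[-B_0,B_0]^k$, for an explicit bound $B_0=(nT)^{O(k^3)}$.
\end{fact}

The first lemma combines these facts with an encoding of priorities by counters. The encoding is due to Jan\v{c}ar \cite{Jan}, and we use it as in \cite{CJLS}.

\begin{lemma}\label{lem:const}
Consider a resource game with $k\le r$ resources and at most $n$ edges, all of which are translations with weights in $[-T,T]^k$, where $n,T\ge2$. There is a computable $B=(nT)^{(r+p+2)^{O(1)}}$ such that, if Player~1 wins from $v$ with some stock, then she wins from $(v,B)$ with capacity $B$.
\end{lemma}

\begin{proof}
Add a coordinate for each odd priority $o$, and let the edges of priority $o$ decrement it. After each edge $e$, insert a chain of vertices of Player~1, joined by edges of weight $0$. Each of these vertices has a single self-loop. There is one loop decrementing each original resource. If $e$ has even priority, there is also one loop incrementing the coordinate of each smaller odd priority.

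Take a finite-memory winning strategy in the original game, by Fact~\ref{fact:pos}. In the finite graph of reachable pairs of a vertex and a memory state, every closed walk has non-negative weight and even highest priority. So there is a constant $C$ with two properties. Every finite segment of a play has weight at least $-C$. Moreover, a segment with no even priority above an odd priority $o$ has at most $C$ edges of priority $o$.

In the extended graph, let Player~1 follow this strategy. She uses the decrementing loops to bring positive sums down to $0$, and the incrementing loops to bring negative sums up to $0$. By the two properties, all partial sums are bounded. Fact~\ref{fact:cube} now gives a strategy that keeps them between $-B_0$ and $B_0$, where $B_0=(nT)^{(r+p+2)^{O(1)}}$.

This strategy cannot stay in an inserted loop forever, so it induces a strategy in the original game. If the highest recurring priority of a play were odd, its coordinate would tend to $-\infty$. Hence the parity condition holds. The inserted loops never increase an original resource, so every segment of an induced play has weight at least $-2B_0$. Put $B=2B_0$. With initial stock and capacity $B$, each coordinate of the stock equals $B$ plus the weight of the segment since it last had value $B$. It is therefore non-negative.
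\end{proof}

Lemma~\ref{lem:const} needs an upper bound on the weights, and yields provide none. The next lemma shows that gains beyond a threshold, which depends only on the losses and the size of the graph, can be ignored.

\begin{lemma}\label{lem:trunc}
For $n,W\ge2$ there is a computable $T_0=T_0(n,W,r)$ with $W\le T_0\le(nW)^{(r+1)^{O(r)}}$ and the following property. Let a graph have at most $n$ edges and weights $w(e)\in\integer^k$, where $k\le r$ and $w(e)\ge-W$. If a closed walk has non-negative total weight, then some closed walk with the same set of edges has non-negative total weight under $\min(w,T_0)$.
\end{lemma}

\begin{proof}
Define
\[
L=L_0=n^2W,\qquad Z_t=((r+1)L_t)^{r+1},\qquad L_{t+1}=rLZ_t,\qquad T_0=L_{r+1}+L.
\]
Let $E$ be the set of edges of the given walk. It is strongly connected, so there is a closed walk $C_0$ of length at most $n^2$ whose set of edges is $E$. Remove the edges of $C_0$, with multiplicity, from $n^2$ copies of the given walk. What remains is a sum of simple cycles in $E$.

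By Carath\'eodory's theorem for cones, the total weight of these cycles is a combination, with positive coefficients, of the weights of at most $k$ of them, say $C_1,\dots,C_l$. Let $U$ be the matrix whose columns are the weights of $C_0,\dots,C_l$. Its entries are at least $-L$. After scaling, we obtain a real solution of $U\lambda\ge0$, $\lambda\ge1$.

Since $U$ has $k$ rows, there is $t\le k$ such that no row has its maximum in $(L_t,L_{t+1}]$. Call a row \emph{small} if its maximum is at most $L_t$, and \emph{large} otherwise. The small rows, together with $\lambda\ge1$, define a non-empty polyhedron that has a vertex. Apply Cramer's rule to this vertex and clear the denominator. This gives an integer solution of the small rows with
\[
1\le\lambda_i\le(l+1)!\,L_t^{\,l+1}\le Z_t\qquad(0\le i\le l).
\]
As $C_0$ meets all the other $C_i$, we can splice $\lambda_i$ copies of each $C_i$ into one closed walk with set of edges $E$. We check its weight under $\min(w,T_0)$ in each coordinate.

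In a small row, every edge of $E$ has weight at most $L_t+L\le T_0$, because it lies on $C_0$. So no weight is changed, and the total is non-negative.

In a large row, some $C_i$ has weight above $L_{t+1}$. After truncation its weight is either unchanged or at least $T_0-L\ge L_{t+1}$. This walk is used at least once. The other walks contribute at least $-rZ_tL=-L_{t+1}$ in total.
\end{proof}

\subsection{Correctness and complexity}

\begin{proof}[Proof of Theorem~\ref{thm:cap}]
We define numbers $2=K_{-1}\le K_0\le\dots\le K_r$ and prove the following claim by induction on $j$.

\begin{quote}
\textbf{Claim $j$.} Suppose that Player~1 wins from $(v,x)$, that $x'\ge\min(x,K_j)$, and that at most $j$ coordinates of $x'$ are below $K_j$. Then she wins from $(v,x')$ with capacity $K_j$.
\end{quote}

Claim $-1$ is vacuous. Claim $r$ with $x'=x$ gives the non-trivial direction of the theorem, with capacity $K_r$. Let $0\le j\le r$, write $K=K_{j-1}$ and $k=r-j$, and put
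\[
n'=n(rK)^r+2,\qquad T=\max(K,T_0(n',W,r)),\qquad R=\max(\mu(T),K+W).
\]
Let $B$ be the bound of Lemma~\ref{lem:const} for $n'$ and $T$, and define $K_j=R+B$.

Take $v,x,x'$ as in Claim $j$. If fewer than $j$ coordinates of $x'$ are below $K$, Claim $j-1$ applies. So assume that exactly $j$ coordinates are below $K$. The other $k$ coordinates are then at least $K_j$.

\medskip\noindent\textbf{An auxiliary game.}
We construct a game $H$ with $k$ resources, all of whose updates are translations. Its vertices are two sinks and the triples $(u,z,\iota)$, where
\begin{itemize}
\item $u$ is a vertex of the given game, and determines the owner of the triple;
\item $\iota:\{1,\dots,k\}\to\{1,\dots,r\}$ is an injection, which lists the plentiful resources;
\item $z\in\{0,\dots,K-1\}^r$ vanishes on the image of $\iota$.
\end{itemize}
For a vector $y$ of length $k$, let $\iota y$ have $y_i$ in position $\iota(i)$ and $0$ elsewhere. The initial triple consists of $v$, the $j$ small entries of $x'$, and a list of the other $k$ coordinates.

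Fix a triple $(u,z,\iota)$ and an edge $e$ from $u$ to $u'$. There is an injection $\iota'$ such that $g(y)=f_e(z+\iota y)-\iota'y$ and its supremum $\gamma$ over $\nat^k$ satisfy
\[
\min(g(y),T)=\min(\gamma,T)\quad\text{for all } y\ge\mu(T).
\]
For a sustaining map this is Definition~\ref{def:sust}, since $z\le T$. For a translation, or if $k=0$, take $\iota'=\iota$, so that $g$ is constant. In all cases $\gamma\ge g(0)\ge-W$.

Write $\gamma=z'+\iota'w$, where $z'$ vanishes on the image of $\iota'$. Entries of $z'$ and $w$ may be infinite. We have
\begin{align}
f_e(z+\iota y)&\le z'+\iota'(y+w) &&\text{for all } y\in\nat^k,\label{eq:up}\\
f_e(z+\iota y)&\ge\min(z',T)+\iota'(y+\min(w,T)) &&\text{for all } y\ge\mu(T).\label{eq:low}
\end{align}

Call $e$ \emph{viable} at this triple if Player~1 wins the given game from some $(u',x^*)$ such that $x^*\le z'$ outside the image of $\iota'$. This implies $z'\ge0$. In $H$, the triple has one edge corresponding to $e$, defined as follows.
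\begin{itemize}
\item If $e$ is not viable, the edge leads to the \emph{losing sink}.
\item If $e$ is viable and some entry of $z'$ is at least $K$, the edge leads to the \emph{winning sink}.
\item Otherwise it leads to $(u',z',\iota')$, with the priority of $e$ and the weight $\min(w,T)$.
\end{itemize}
Each sink has a self-loop. All edges into the losing sink have priority $1$, all edges into the winning sink have priority $0$, and both kinds have weight $0$. Thus $H$ has at most $n'$ edges, with weights in $[-T,T]^k$. The game $H$ is used only in this proof and need not be computed.

\medskip\noindent\textbf{Player 1 wins $H$ with some initial stock.}
Suppose not. By Fact~\ref{fact:pos}, Player~2 has a strategy $\tau$ that depends only on the current vertex and wins for all initial stocks. Play the two games in parallel. Player~1 uses her winning strategy from $(v,x)$ in the given game, and Player~2 uses $\tau$.

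Let $x_t$ be the stock in the given game at time $t$. As long as no sink has been reached, let $(u_t,z_t,\iota_t)$ be the vertex of $H$, and let $y_t\in\nat^k$ consist of the entries of $x_t$ listed by $\iota_t$. We have $x_0\le z_0+\iota_0y_0$, because $x'\ge\min(x,K_j)$. If $x_t\le z_t+\iota_ty_t$, then monotonicity and \eqref{eq:up} give
\[
x_{t+1}\le z'+\iota'(y_t+w)
\]
for the data $z',\iota',w$ of the edge played. Player~1 still wins from the new position, so this edge is viable, with $x^*=x_{t+1}$. It does not lead to the winning sink, since $\tau$ wins for all initial stocks. Hence it leads to a triple, and
\[
x_{t+1}\le z_{t+1}+\iota_{t+1}y_{t+1},\qquad y_{t+1}-y_t\le w.
\]

So the play of $H$ avoids the sinks, and its highest recurring priority is even. Choose an edge of $H$ of this priority that occurs infinitely often. By Dickson's lemma it occurs at times $t<t'$ with $y_t\le y_{t'}$, both later than all occurrences of higher priorities. Between these times we have a closed walk whose highest priority is even.

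Give each edge of this walk a new weight: the coordinatewise maximum of $-W$ and of the increments $y_{i+1}-y_i$ at its occurrences in the walk. This weight is finite and lies between $-W$ and the vector $w$ of the edge. The new total weight is at least $y_{t'}-y_t\ge0$.

By Lemma~\ref{lem:trunc}, and since $T\ge T_0(n',W,r)$, some closed walk with the same edges has non-negative weight in $H$. It is reachable under $\tau$ and consistent with $\tau$, and its highest priority is even. With a large enough initial stock, Player~1 defeats $\tau$ by reaching this walk and repeating it forever. This is a contradiction.

\medskip\noindent\textbf{Player 1 wins with capacity $K_j$.}
By Lemma~\ref{lem:const}, she wins $H$ with initial stock and capacity $B$. Let her copy this strategy in the given game, from $(v,x')$ and with capacity $K_j$. She maintains the following invariant: when the play of $H$ is at $(u,z,\iota)$ with stock $y$, her actual stock is at least
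\[
z+\iota(R+y).
\]
This holds initially. Since $R\ge\mu(T)$, monotonicity and \eqref{eq:low} show that after the next edge, before the capacity is applied, the stock is at least
\begin{equation}\label{eq:next}
\min(z',T)+\iota'\bigl(R+y+\min(w,T)\bigr).
\end{equation}

The edge does not lead to the losing sink. If it leads to a triple, all entries of $z'$ are below $K\le T$. Applying the capacity $K_j=R+B$ to \eqref{eq:next} then restores the invariant. If this happens forever, the stocks stay non-negative and the parity condition holds, so she wins.

Suppose that the edge leads to the winning sink, and let $x^*$ witness its viability. By \eqref{eq:next}, the new stock $x''$ is at least $R-W\ge K$ on the image of $\iota'$, and at least $\min(z',K)$ elsewhere. Hence $x''\ge\min(x^*,K)$. Some entry of $z'$ is at least $K$, so at most $j-1$ coordinates of $x''$ are below $K$. By Claim $j-1$ she wins from $(u',x'')$ with capacity $K$, and therefore with capacity $K_j$. This proves Claim $j$.

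\medskip\noindent\textbf{The bound.}
The numbers $K_j$ are computed from $n,W,r,p$ and $\mu$ alone. If $\mu(T)\le(T+2)^a$, their definition gives $K_j\le(nWK_{j-1})^{E}$, where $E=a\,(r+1)^{O(r)}(p+2)^{O(1)}$. By induction, $K_j\le(nW)^{(2E)^{j+1}}$. Taking $j=r$ gives the stated bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Theorem~\ref{thm:cap}, Algorithm~\ref{alg:label} is effective and correct. Now consider a polynomially presented class and an input of size $\ell$. In each game built by the algorithm, $W$ and $p$ are at most exponential in $\ell$, the number of edges is at most doubly exponential, and $a$ and $r$ are polynomial. Hence $K\le2^{2^{\mathrm{poly}(\ell)}}$.

The positions of the finite parity game are the pairs of a vertex and a stock in $\{0,\dots,K\}^r$, together with a losing position for negative stocks. Its size $N$ is at most $2^{2^{\mathrm{poly}(\ell)}}$, and it can be constructed within a bound of the same form. The recursive algorithm \cite{Zie} solves it in time $N^{O(p)}$, which is again doubly exponential.
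\end{proof}

For finite $b$, the game $G$ and the capacity $K$ do not depend on $b$. So the algorithm also finds the least budgets, as is done for constant costs in \cite{ABDL}.

\begin{corollary}\label{cor:budgets}
Under the assumptions of Theorem~\ref{thm:main}, the minimal $b\in\nat^r$ with $M,s\models\co{A^b}\psi$ lie in $\{0,\dots,K\}^r$ and can be computed. On a polynomially presented class, this takes doubly exponential time.
\end{corollary}

\section{Lower Bounds}
\label{sec:lower}

In this section we show that, for two families of maps, the sustaining condition cannot be weakened. A structure is \emph{over} a set of maps if each of its actions either has no yield or applies a map from the set to some tuple of resources.

A \emph{leaky test} on a counter maps $0$ to $0$, and maps every positive value to a strictly smaller natural number. A \emph{leaky program} is a finite graph whose edges either add a constant vector to the counters or apply a leaky test to one of them. Counters start at $0$ and must stay non-negative.

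Suppose that leaky tests can be implemented by yields. Then a leaky program becomes a structure with one agent, whose actions are the edges. The action $idle$ leads to a sink, and a proposition $ok$ holds in all other states. The program has an infinite run iff its initial state satisfies $\co{\{1\}^0}\Box ok$.

The next lemma adapts the argument for lossy counter machines \cite{Mayr}. Its second part first computes Ackermann's function weakly, as in \cite{Per}. By Ackermann-hard we mean hard for the class $\mathbf F_\omega$ of \cite{Sch}, under primitive recursive reductions.

\begin{lemma}\label{lem:leaky}
If leaky tests on two counters can be implemented over a set of maps, then over that set model-checking \atls is undecidable and model-checking \atlr is Ackermann-hard. Both results hold with one agent.
\end{lemma}

\begin{proof}
Let $\mathcal C$ be a deterministic machine with two counters $c_1,c_2$, initially zero. We simulate it using two more counters, a \emph{reserve} and a \emph{clock}.

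Every instruction first moves one unit from the reserve to the clock. An increment then moves one unit from the reserve to $c_i$. At a conditional instruction, the program either moves one unit from $c_i$ to the reserve and takes the non-zero branch, or applies a leaky test to $c_i$ and takes the zero branch. At the halting instruction, loops allow units to be moved from $c_1$, $c_2$ and the clock back to the reserve. The program then applies leaky tests to $c_1$ and $c_2$ and restarts $\mathcal C$.

If $\mathcal C$ halts in $t$ steps and the initial reserve is at least $2t$, the halting computation can be repeated forever. Conversely, consider an infinite run from any initial reserve. The sum of the four counters never increases, so it is eventually constant. From then on, every leaky test is applied to the value $0$. The clock is bounded by the sum, and the loops at the halting instruction terminate, so there are infinitely many restarts. Between two late consecutive restarts, the run is an exact halting computation of $\mathcal C$ from zero counters.

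For undecidability, precede the simulation by a loop that increments the reserve. Let $sim$ hold in the states of the simulation. Then $\co{\{1\}^0}(\Box ok\land\Diamond sim)$ holds iff $\mathcal C$ halts.

For hardness, let $F_0(x)=x+1$ and $F_{i+1}(x)=F_i^{x+1}(x)$. Given $n$ and a machine that either halts within $F_n(n)$ steps or never halts, it is Ackermann-hard to decide which is the case \cite{Sch}. We precede the simulation by a program with counters $x,x',k_0,\dots,k_n$. It sets $x=n$ and $k_n=1$, and then repeats the following moves in any order.
\begin{itemize}
\item Move $0$ decrements $k_0$ and increments $x$.
\item Move $i\ge1$ decrements $k_i$ and increments $k_{i-1}$. It then runs a loop that moves one unit from $x$ to $x'$ and increments $k_{i-1}$, followed by a loop that moves one unit from $x'$ to $x$.
\end{itemize}
A last loop converts units of $x$ into two units of reserve each.

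Each loop terminates, and each move decreases $(k_n,\dots,k_0)$ lexicographically. So every infinite run reaches the simulation. If we always choose the least $i$ with $k_i>0$ and exhaust the loops, then $F_n^{k_n}(\cdots F_0^{k_0}(x)\cdots)$ is preserved. The reserve can therefore reach $2F_n(n)$. Hence $\co{\{1\}^0}\Box ok$ holds iff $\mathcal C$ halts.
\end{proof}

\begin{theorem}\label{thm:poly}
Let $\mathcal P$ be a set of polynomial maps with natural coefficients, and consider structures over $\mathcal P$.
\begin{enumerate}
\item If every map in $\mathcal P$ is sustaining, model-checking is 2EXPTIME-complete for both \atlr and \atls.
\item Otherwise, it is Ackermann-complete for \atlr and undecidable for \atls.
\end{enumerate}
\end{theorem}

\begin{proof}
In the first case, the upper bound follows from Proposition~\ref{prop:hall} and Theorem~\ref{thm:main}. The lower bound holds already for \atlr without yields \cite{ABDL}.

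In the second case, there are $f:\nat^m\to\nat^m$ in $\mathcal P$ and a set $D$ with $|N_f(D)|<|D|$. We implement a reset to $0$, which is a leaky test. Represent each tested counter by $m$ resources. One of them holds its value, $m-|D|$ of them are zero, and the other $|D|-1$ hold irrelevant values. The assignment of these roles is kept in the state.

To reset the counter, apply $f$ with the zero resources in the positions outside $D$. Each output $j\notin N_f(D)$ then equals the constant $f_j(0)$, which we charge as the cost of the action. This leaves at least $m-|D|+1$ resources that are known to be zero. One of them now holds the value of the counter, and $m-|D|$ others become the new zero resources. Lemma~\ref{lem:leaky} gives both lower bounds.

The upper bound for \atlr is a standard well-quasi-order argument. A sequence in $S\times\nat^r$ is \emph{bad} if no element has the same state as an earlier element and at least its stock. Suppose that the entries of the $i$th element are at most $G^i(n)$, for a fixed increasing primitive recursive $G$. Then the length of a bad sequence is at most Ackermannian in a primitive recursive function of $n+r+|S|$ \cite[Section~3.2]{Sch}. We remove infinite bounds as in Section~\ref{sec:mc}. The case of $\bigcirc$ is immediate, because idling forever is always affordable.

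For $\co{A^b}\Box\phi$, search for a finite strategy tree from $(s,b)$ in which all states satisfy $\phi$ and all stocks are non-negative. Each branch ends as soon as it ceases to be bad. A winning strategy gives such a tree. Conversely, given such a tree, monotonicity lets $A$ stay forever in the upward closure of its labels. One step increases the stock by at most a fixed elementary function of the stock and the input size. So the bound on bad sequences limits the depth of the search.

For $\co{A^b}\phi\until\phi'$, let $V_i$ be the set of pairs $(s,x)$ from which $A$ can affordably enforce the goal within $i$ steps. These sets are upward closed and increasing, and $V_i=V_{i+1}$ implies that the sequence is constant from then on. Let $W$ bound the consumption in one step. For polynomial $f$, the value $\min(f(x),T)$ depends only on $\min(x,T)$. By induction, membership in $V_i$ depends only on $s$ and $\min(x,iW)$, so we can compute these sets in turn. As long as $V_i\ne V_{i+1}$, choose an element of $V_{i+1}\setminus V_i$ with entries at most $(i+1)W$. These elements form a bad sequence, so the same bound limits the number of iterations.
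\end{proof}

\begin{theorem}\label{thm:unary}
Let $u:\nat\to\nat$ be computable and monotone, and suppose that its gain $u(x)-x$ is eventually non-decreasing or eventually non-increasing. Model-checking \atls over $\{u\}$ is decidable iff $u$ is sustaining. If $u$ is not sustaining, one agent and four resources suffice for undecidability, and model-checking \atlr over $\{u\}$ is Ackermann-hard.
\end{theorem}

\begin{proof}
The gain has a limit in $\integer\cup\{\pm\infty\}$. Suppose first that this limit is its supremum. If the limit is finite, $u$ has a constant modulus. If it is infinite, the gain is non-decreasing from some fixed point $x_0$ onwards. We then compute $\mu(T)$ by searching for an $x\ge x_0$ with gain at least $T$. In both cases Theorem~\ref{thm:main} applies.

Otherwise the gain attains its maximum, and there is a largest point $a$ at which it does so. The map $x\mapsto u(x+a)-u(a)$ is non-negative and sends $0$ to $0$. By the choice of $a$, it sends every $x>0$ to a value below $x$, so it is a leaky test. It is implemented by an action that produces $a$ units, followed by an action with yield $u$ and cost $u(a)$. Lemma~\ref{lem:leaky} applies, and its undecidability proof uses four counters.
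\end{proof}

In particular, \atls is undecidable with decay $x\mapsto\lfloor\rho x\rfloor$ at any rational rate $0\le\rho<1$. It is also undecidable with $x\mapsto\max(x-1,0)$, although this map differs from a constant cost only at $0$. Figure~\ref{fig:results} collects the results.

\begin{figure}[h]
\centering
\begin{tabular}{|l|c|c|}
\hline
Permitted yields & \atlr & \atls\\
\hline\hline
Polynomial, all sustaining & 2EXPTIME-complete & 2EXPTIME-complete\\
\hline
Polynomial, not all sustaining & Ackermann-complete & undecidable\\
\hline
$\lfloor\rho x\rfloor$, rational $\rho\ge1$ & 2EXPTIME-complete & 2EXPTIME-complete\\
\hline
$\lfloor\rho x\rfloor$, rational $0\le\rho<1$ & Ackermann-hard & undecidable\\
\hline
\end{tabular}
\caption{Model-checking with yields.}
\label{fig:results}
\end{figure}

\section{Feasible cases}
\label{sec:feasible}

With constant weights, energy games of fixed dimension can be solved in pseudo-polynomial time \cite{JLS}. This extends to sustaining polynomial yields. Moreover, only the amounts consumed need to be small.

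\begin{theorem}
Fix the number of resources. Model-checking \atlr over structures with sustaining polynomial yields takes time polynomial in the size of the input and in the largest amount consumed by an action. In particular, the problem is in PTIME if consumption is written in unary, even when bounds, production, coefficients and exponents are written in binary.
\end{theorem}

\begin{proof}
The path formulas of \atlr have parity automata of constant size. So each game has polynomially many edges and a constant number of priorities. We can take $W$ to be the larger of $2$ and $|Agt|$ times the largest amount consumed. By Proposition~\ref{prop:hall}, we can take $a=1$. Theorem~\ref{thm:cap} gives $K=(nW)^{O(1)}$. The finite parity game therefore has size polynomial in $n$ and $W$. We construct it by evaluating the polynomials with all intermediate values truncated at $K$, and solve it in polynomial time.
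\end{proof}

\section{Comparison with RAL and Affine Nets}
\label{sec:comparison}

\subsection{Inherited stocks}

In RAL \cite{BF}, an inner modality may continue with the resources left over by an outer one. For constant costs, a positive fragment with this feature is shown to be decidable in \cite{ABLN}. The same feature can be added to \atls with yields.

We add modalities $\co{A^\downarrow}\psi$, and evaluate state formulas at pairs $(s,x)$ of a state and a stock. The modality $\co{A^\downarrow}$ starts from the current stock $x$, whereas $\co{A^b}$ starts from $b$. Path formulas are evaluated on the resulting sequences of pairs. A formula is \emph{positive} if each modality $\co{A^\downarrow}$ lies inside another modality, with an even number of negations between it and the nearest enclosing one.

\begin{corollary}
Theorem~\ref{thm:main} also holds for positive formulas with inherited stocks in which all bounds are finite.
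\end{corollary}

\begin{proof}
We show by induction that the truth of each modal subformula at $(s,x)$ is monotone in $x$ and depends only on $s$ and $\min(x,K)$, for a computable $K$. We compute its truth table at the same time. Suppose that this has been done, with a common $K$, for the maximal modal subformulas of $\psi$.

Modify the game for $\psi$ as follows. Before the automaton reads a state $s$, Player~1 chooses $y\in\{0,\dots,K\}^r$, pays $y$, and receives it back. The automaton then reads the truth values at $(s,y)$. If the stock is $x$, she can choose $y=\min(x,K)$, which gives the correct values. Any other affordable choice can only replace true $\downarrow$-subformulas by false ones. By positivity, this cannot help her to satisfy $\psi$. So the modified game captures the semantics. Its winning set is upward closed, and Theorem~\ref{thm:cap} provides the next capacity and truth table.

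On a polynomially presented class, each level of nesting multiplies $\log K$ by at most $2^{\mathrm{poly}(\ell)}$. There are at most $\ell$ levels, so all capacities remain doubly exponential.
\end{proof}

\subsection{Affine nets}

A transition of an affine net subtracts a vector, multiplies by a matrix over $\nat$, and adds a vector. It is thus a chain of three edges in a resource game, provided that the matrix has non-zero permanent. This holds for the matrices of \cite{BFP}, which dominate the identity. It also holds for those of \cite{SS}, since a non-zero determinant has a non-zero term in its expansion. Proposition~\ref{prop:hall} and Theorem~\ref{thm:cap} give the following result for both classes.

\begin{corollary}
Consider parity games on affine nets with control states, in which Player~1 loses if a counter becomes negative. If all matrices have non-zero permanent, the winner from a given configuration can be determined in 2EXPTIME.
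\end{corollary}

Theorem~\ref{thm:poly} resembles the classification of affine vector addition systems by their matrices in \cite{BR}. That classification concerns exact reachability, for which the boundary is different.

\section{Conclusion}

We have extended the decidability theorem for \atlr, and its known extension to \atls, from constant costs to computable sustaining yields with a computable modulus. For sustaining polynomial yields and rational interest, the complexity remains 2EXPTIME. The sustaining condition is necessary for the decidability of \atls among polynomial maps with natural coefficients, and among computable monotone maps on one resource whose gain is eventually monotone.

We have not classified all monotone maps. For example, the gain of $x\mapsto2\lfloor x/2\rfloor$ oscillates, so neither dichotomy applies to it. A natural next step is to classify the monotone maps definable in Presburger arithmetic.

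\end{document}
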